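# A SHARP GROWTH THRESHOLD FOR THE SELF-ADAPTIVE STEP SIZE OF THE SUBGRADIENT EXTRAGRADIENT AND TSENG METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The usual self-adaptive step size for the subgradient extragradient and Tseng methods may increase, but only by summable increments. We determine how much growth these two methods tolerate. Let $\sigma\in(0,1)$ be the parameter of the rule, and let $\Lambda_n$ be the step size it would produce if its Lipschitz test never intervened. For nonincreasing increments, both methods converge on every solvable monotone Lipschitz variational inequality in a Hilbert space if

$$\limsup_{n\to\infty}\frac{(\ln\Lambda_n)^2}{\ln n}<(1-\sigma^2)\ln\frac1\sigma .$$

If the opposite strict inequality holds, both generate unbounded iterates on some such problem. The threshold is the same for the plain methods, which converge weakly, and for their hybrid steepest descent versions with nonsummable weights of order $O(1/n)$, which converge strongly. A second test, needing no further evaluation, permits growth like a small power of $n$. In contrast, summability is necessary when a demi-contractive fixed point constraint is added, and also for the plain methods on pseudo-monotone problems.

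2020 *Mathematics Subject Classification.* 47H05, 47J20, 47J25, 65K15.

*Key words and phrases.* Variational inequality, self-adaptive step size, subgradient extragradient method, Tseng's method, hybrid steepest descent method.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, let $C\subset\mathcal H$ be nonempty, closed and convex, and let $A:\mathcal H\to\mathcal H$. We write $\mathrm{VI}(C,A)$ for the solution set of the problem

$$\text{find } x^*\in C \text{ such that } \langle Ax^*,x-x^*\rangle\ge0\quad\forall x\in C. \tag{VI}$$

A strongly monotone Lipschitz mapping $G$ selects one solution through the bi-level problem

$$\text{find } x^*\in \mathrm{VI}(C,A) \text{ such that } \langle Gx^*,x-x^*\rangle\ge0\quad\forall x\in \mathrm{VI}(C,A). \tag{BVI}$$

The subgradient extragradient method [3] and Tseng's method [15] use a single projection onto $C$ per iteration, namely $y_n=P_C(x_n-\lambda_nAx_n)$. When the Lipschitz constant of $A$ is unknown, they are commonly run with a rule of the form

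$$\lambda_{n+1}=\min\Big\{\frac{\sigma\|x_n-y_n\|}{\|Ax_n-Ay_n\|},\ (1+\chi_n)\lambda_n+\xi_n\Big\}. \tag{SA}$$

Here $\sigma\in(0,1)$, the increments $\xi_n,\chi_n\ge0$ are given, and a quotient with zero denominator is read as $+\infty$.

The test in (SA) comes one iteration late: a step that was too long is kept, and only the next step size is corrected. The standard analysis therefore assumes summable increments, which leave only finitely many harmful steps. As Tan, Gibali and Qin observe in [13, Remark 3.2], the rule then gradually loses its ability to increase the step size. This raises the question studied here: *is summability needed, and if not, how fast may the step size grow?*

To state the answer, define

$$\Lambda_1=\lambda_1,\qquad \Lambda_{n+1}=(1+\chi_n)\Lambda_n+\xi_n,$$

$$\Gamma=\limsup_{n\to\infty}\frac{(\ln\Lambda_n)^2}{\ln n},\qquad \Gamma_\sigma=(1-\sigma^2)\ln\frac1\sigma .$$

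The increments are summable exactly when $\{\Lambda_n\}$ is bounded. For monotone Lipschitz problems and nonincreasing increments, we prove that both methods converge if $\Gamma<\Gamma_\sigma$ (Theorem 3.3) and can diverge if $\Gamma>\Gamma_\sigma$ (Theorem 3.5). A hybrid steepest descent step with weight $O(1/n)$ is allowed in both results. For example:

- with $\chi_n=0$, the choice $\xi_n=1/n$ is safe, while $\xi_n=n^{-r}$ is unsafe for every $r\in[0,1)$;
- with $\xi_n=0$ and $\chi_n=a/\big((n+1)\sqrt{\ln(n+1)}\big)$, the critical value is $a=\frac12\sqrt{\Gamma_\sigma}$.

The constant reflects two effects. First, after $n$ steps that pass the test, the residual can still be about $n^{-(1-\sigma^2)/2}$ times the initial distance to a solution. Second, a step size $\Lambda$ can be corrected slowly, through the values $\Lambda,\sigma\Lambda,\sigma^2\Lambda,\dots$, and each of these steps can multiply the residual by the current step size. The total factor is about $\exp\big((\ln\Lambda)^2/(2\ln(1/\sigma))\big)$. The two effects balance at $\Gamma=\Gamma_\sigma$.

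### 1.1. Relation with previous work

Yang and Liu [20] used the nonincreasing rule $\xi_n=\chi_n=0$, and Liu and Yang [6] allowed summable $\xi_n$. Tan, Gibali and Qin [13] combined the latter rule with the two methods above, and with He's projection and contraction method [5]. By adding Yamada's hybrid steepest descent step [19] and a Mann step, they proved strong convergence for pseudo-monotone problems with a demi-contractive fixed point constraint. We show that their hypothesis $\sum\xi_n<\infty$ cannot be weakened at all in that setting.

Summable growth factors also appear in the recent methods of Chu, Liu and Huang [4] and Shehu [10]. Shen and Kılınç-Karzan [11] study the two-projection extragradient method with a rule of their own, whose growth factors tend to one. Malitsky's golden ratio algorithm [7] permits geometric growth, but it is a different iteration. We know of no earlier sharp growth condition for (SA).

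Our convergence proof needs a bound on the residual at a prescribed iteration. Such bounds are known for the two-projection method with a constant step size [2], whereas the survey [14] lists only a best-iterate bound for Tseng's method with constraints. We obtain the required estimate in the hybrid proximal extragradient framework of Solodov and Svaiter [12]; see also [8]. We borrow the idea of moving reference points from the last-iterate analysis of subgradient methods [21], and that of combining monotonicity inequalities through a symmetric matrix from [17]. In the divergence proof, a mapping is recovered from prescribed data by Lipschitz extension, as in [9].

Section 2 collects the tools. Section 3 proves the threshold and analyses a modified rule. Section 4 gives two examples in which summability is necessary.

## 2. Preliminaries

The normal cone at $y\in C$ is $N_C(y)=\{b:\langle b,x-y\rangle\le0\ \forall x\in C\}$. We have $y=P_Cx$ if and only if $y\in C$ and $x-y\in N_C(y)$.

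**Definition 2.1.** A mapping $F:\mathcal H\to\mathcal H$ is called

1. *monotone* if $\langle Fx-Fy,x-y\rangle\ge0$ for all $x,y$;
2. *$\eta$-strongly monotone*, respectively *$c$-cocoercive*, if the right-hand side can be replaced by $\eta\|x-y\|^2$, respectively $c\|Fx-Fy\|^2$, where $\eta,c>0$;
3. *pseudo-monotone* if $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge0$;
4. *quasi-nonexpansive* if $\|Fx-q\|\le\|x-q\|$ for all $x$ and all fixed points $q$.

A quasi-nonexpansive mapping is demi-contractive with every constant in $[0,1)$.

**Lemma 2.2** ([19])**.** *Let $G$ be $\eta$-strongly monotone and $L_G$-Lipschitz, and let $0<\mu<2\eta/L_G^2$. There is $\tau\in(0,1]$ such that $I-\mu\theta G$ is $(1-\tau\theta)$-Lipschitz for all $\theta\in[0,1]$.*

**Lemma 2.3** (see [1])**.** *Let $F:\mathcal H\to\mathcal H$ be monotone and continuous.*

(i) *A point $q\in C$ lies in $\mathrm{VI}(C,F)$ if and only if $\langle Fx,x-q\rangle\ge0$ for all $x\in C$.*

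(ii) *If $\langle Fx,x\rangle/\|x\|\to\infty$ as $\|x\|\to\infty$, then $F$ is surjective.*

**Lemma 2.4** ([1, 18])**.** *Let $\varepsilon_n\ge0$ be summable.*

(i) *Let $S\ne\emptyset$. If $\|x_{n+1}-q\|^2\le\|x_n-q\|^2+\varepsilon_n$ for all $q\in S$, and every weak cluster point of $\{x_n\}$ lies in $S$, then $\{x_n\}$ converges weakly to a point of $S$.*

(ii) *If $a_n\ge0$, $\delta\ge0$, $t_n\in[0,1]$, $\sum t_n=\infty$ and eventually $a_{n+1}\le(1-t_n)a_n+t_n\delta+\varepsilon_n$, then $\limsup a_n\le\delta$.*

The next lemma is the Kirszbraun–Valentine theorem applied to the nonexpansive mapping $I-2cF$.

**Lemma 2.5** ([16])**.** *A $c$-cocoercive mapping $F$ defined on a subset of $\mathcal H$ has a $c$-cocoercive extension to $\mathcal H$.*

## 3. Main results

We use the following conditions.

- **(C1)** $A$ is monotone and $L$-Lipschitz on $\mathcal H$, and $\mathrm{VI}(C,A)\neq\emptyset$.
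- **(C2)** $G$ and $\mu$ are as in Lemma 2.2.
- **(C3)** $\theta_n\in[0,1)$ and $\bar\theta:=\sup_n n\theta_n<\infty$.
- **(C4)** $\{\xi_n\}$ and $\{\chi_n\}$ are nonnegative and nonincreasing.

---

**Algorithms 1 and 2**

**Initialization:** Choose $\lambda_1>0$, $\sigma\in(0,1)$ and $x_1\in\mathcal H$.

**Iterative steps:** Put $y_n=P_C(x_n-\lambda_nAx_n)$ and

$$z_n=\begin{cases}P_{T_n}(x_n-\lambda_nAy_n)&\text{(Algorithm 1)},\\ y_n-\lambda_n(Ay_n-Ax_n)&\text{(Algorithm 2)},\end{cases}$$

where $T_n=\{x:\langle b_n,x-y_n\rangle\le0\}$ and $b_n=x_n-\lambda_nAx_n-y_n$. Then put

$$x_{n+1}=(I-\mu\theta_nG)z_n$$

and update the step size by (SA).

---

For $\theta_n\equiv0$ these are the plain methods. For $\theta_n>0$ and $\chi_n\equiv0$ they are Algorithms 1 and 2 of [13] without the fixed point constraint.

### 3.1. Convergence below the threshold

Put $\underline\lambda=\min\{\lambda_1,\sigma/L\}$ and

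$$s_n=x_n-y_n,\qquad e_n=y_n-z_n,\qquad r_n=\frac{x_n-z_n}{\lambda_n},\qquad \rho_n=\frac{\lambda_n\|Ax_n-Ay_n\|}{\|s_n\|},$$

with $\rho_n=0$ if $s_n=0$.

**Lemma 3.1.** *Under (C1), both algorithms have the following properties.*

(i) *$\underline\lambda\le\lambda_n\le\Lambda_n$, $\ \rho_n\lambda_{n+1}\le\sigma\lambda_n$ and $\|e_n\|\le\rho_n\|s_n\|$.*

(ii) *$r_n-Ay_n\in N_C(y_n)$. Hence $\langle r_i-r_j,y_i-y_j\rangle\ge0$, and $\langle r_i,y_i-q\rangle\ge0$ for $q\in\mathrm{VI}(C,A)$.*

(iii) *For every $\zeta\in\mathcal H$,*

$$2\lambda_n\langle r_n,y_n-\zeta\rangle=\|x_n-\zeta\|^2-\|z_n-\zeta\|^2-\|s_n\|^2+\|e_n\|^2. \tag{3.1}$$

*Proof.* The bounds on the step sizes follow from (SA) by induction. The bound on $e_n$ is immediate for Algorithm 2. For Algorithm 1 it follows from $y_n=P_{T_n}(x_n-\lambda_nAx_n)$.

In both algorithms $z_n=x_n-\lambda_nAy_n-t_nb_n$ for some $t_n\ge0$, and $b_n\in N_C(y_n)$. This proves (ii). Expanding the squares gives (iii). □

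The next estimate holds for arbitrary positive step sizes. It is the source of the factor $1-\sigma^2$.

**Lemma 3.2.** *Assume (C1). Let $q\in\mathrm{VI}(C,A)$, $\gamma\in(0,1)$ and $m\le k$. Suppose that $x_i,y_i,z_i$ lie within distance $R$ of $q$ for $m\le i\le k$. Define*

$$S_i=\sum_{j=i}^k\lambda_j^2,\qquad a_i=\frac{\gamma\lambda_i^2}{S_i},\qquad W_k=1,\qquad W_{i-1}=(1-a_i)W_i .$$

*Then*

$$\sum_{i=m}^kW_i\big((1-\gamma)\|s_i\|^2-\|e_i\|^2\big)\le W_{m-1}R^2+4R\sum_{i=m}^{k-1}W_i\|x_{i+1}-z_i\|. \tag{3.2}$$

*Proof.* Let $\nu_i=W_i\lambda_i$ and $c_i=\nu_i(1-a_i)/a_i$. Put $\zeta_{m-1}=q$, and determine $\zeta_m,\dots,\zeta_k$ from the linear system

$$\nu_i(y_i-\zeta_i)=f_i-f_{i+1},\qquad f_i:=c_i(\zeta_i-\zeta_{i-1})\quad(m\le i\le k),\qquad f_{k+1}:=0. \tag{3.3}$$

Its matrix is symmetric, has nonpositive off-diagonal entries, and has $i$th row sum at least $\nu_i>0$. Its inverse is therefore symmetric with nonnegative entries. Thus $\zeta_i-q=\sum_jP_{ij}(y_j-q)$, where

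$$P_{ij}\ge0,\qquad \nu_iP_{ij}=\nu_jP_{ji},\qquad \sum_jP_{ij}\le1 .$$

In particular $\|\zeta_i-q\|\le R$. By Lemma 3.1(ii),

$$\sum_i\nu_i\langle r_i,y_i-\zeta_i\rangle=\frac12\sum_{i,j}\nu_iP_{ij}\langle r_i-r_j,y_i-y_j\rangle+\sum_i\nu_i\Big(1-\sum_jP_{ij}\Big)\langle r_i,y_i-q\rangle\ge0 .$$

Insert (3.1) and use $\|z_i-\zeta_i\|^2\ge\|x_{i+1}-\zeta_i\|^2-4R\|x_{i+1}-z_i\|$ for $i<k$. It follows that $\sum_iW_i(\|s_i\|^2-\|e_i\|^2)$ is at most the right-hand side of (3.2) plus $\sum_i\Delta_i$, where

$$\Delta_i=W_i\|x_i-\zeta_i\|^2-W_{i-1}\|x_i-\zeta_{i-1}\|^2 .$$

Apply the identity

$$\|X\|^2-(1-a)\|X+d\|^2=a\Big\|X-\frac{1-a}{a}d\Big\|^2-\frac{1-a}a\|d\|^2$$

with $a=a_i$, $X=x_i-\zeta_i$ and $d=\zeta_i-\zeta_{i-1}$. By (3.3), $X-\frac{1-a}{a}d=s_i-f_{i+1}/\nu_i$. Hence

$$\Delta_i=\frac{\gamma W_i}{S_i}\Big\|\lambda_is_i-\frac{f_{i+1}}{W_i}\Big\|^2-\Phi_i,\qquad \Phi_i:=\frac{\gamma\|f_i\|^2}{W_{i-1}S_i}.$$

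Put $S_{k+1}=\Phi_{k+1}=0$. Since $S_i=\lambda_i^2+S_{i+1}$, the Cauchy–Schwarz inequality gives

$$\Delta_i\le\gamma W_i\|s_i\|^2+\Phi_{i+1}-\Phi_i .$$

Summation proves (3.2). □

**Theorem 3.3.** *Assume (C1)–(C4) and $\Gamma<\Gamma_\sigma$. Let $\{x_n\}$ be generated by Algorithm 1 or 2.*

(i) *If $\theta_n\equiv0$, then $\{x_n\}$ converges weakly to a point of $\mathrm{VI}(C,A)$.*

(ii) *If $\sum\theta_n=\infty$, then $\{x_n\}$ converges in norm to the unique solution $x^*$ of* (BVI).

*Proof.* Choose $c>\Gamma$, $\ \sigma<\sigma_1<\sigma_2<1$, $\ 0<\gamma'<\gamma<1-\sigma_1^2$ and $\varepsilon\in(0,1)$ such that

$$\frac{c}{\ln(\sigma_2/\sigma)}<(1-\varepsilon)\gamma'. \tag{3.4}$$

Call an index $j$ *regular* if $\rho_j\le\sigma_1$, *exceptional* if $\rho_j>\sigma_1$, and *severe* if $\rho_j>\sigma_2$. Let $\mathcal E$ be the set of exceptional indices, and put $E_j=\|s_j\|+\|e_j\|$.

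In this proof the constants in $\lesssim$ depend only on $\sigma,\sigma_1,\sigma_2,\gamma$. Those in $O(\cdot)$ may depend on all the data. For large $n$, let

$$K=\lfloor n^{1-\varepsilon}\rfloor,\qquad \mathcal I=\{n-K,\dots,n\},\qquad \ell=\sqrt{c\ln n}.$$

**Claim 1.** *We have $\#(\mathcal E\cap[1,n])=O(\Lambda_{n+1})$. Moreover, $\lambda_j\le(1+o(1))\lambda_i$ uniformly for $i\le j$ in $\mathcal I$, and for large $n$*

$$\sum_{j\in\mathcal E\cap\mathcal I}\ln\frac{\rho_j}\sigma\le\ell,\qquad \#(\mathcal E\cap\mathcal I)\lesssim\ell,\qquad \sum_{j\in\mathcal I\text{ severe}}\ln\frac{\lambda_j}{\underline\lambda}\le\frac{\ell^2}{2\ln(\sigma_2/\sigma)}+\ell. \tag{3.5}$$

The nonnegative quantity $\ln(\lambda_j/\underline\lambda)$ increases in one step by at most $\delta_j=\ln(1+\chi_j)+\xi_j/\underline\lambda$. At an exceptional step it decreases by at least $\ln(\rho_j/\sigma)>\ln(\sigma_1/\sigma)$. Since $\sum_{j\le n}\delta_j\le2\Lambda_{n+1}/\underline\lambda$, the first assertion follows.

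By (C4), $\delta_n=O(\Lambda_{n+1}/n)$. As $\Lambda_n=n^{o(1)}$, we get $\sum_{j\in\mathcal I}\delta_j\to0$. Also $\ln(\lambda_{n-K}/\underline\lambda)\le\ell-1$ for large $n$. These facts give the comparison of step sizes and the first two bounds in (3.5). At a severe index preceded by $i$ severe indices of $\mathcal I$, they give

$$0\le\ln(\lambda_j/\underline\lambda)\le\ell-i\ln(\sigma_2/\sigma).$$

Summing over $i$ proves the third bound.

**Claim 2.** *Let $E_j'=E_{j-1}+\|x_j-z_{j-1}\|$. For large $j$,*

$$\|s_j\|\le4E_j'+\lambda_j\|Ax_j-Ay_{j-1}\|\le5\frac{\lambda_j}{\underline\lambda}E_j'. \tag{3.6}$$

*If $j$ is not severe, then $\|s_j\|\lesssim E_j'$.*

We have $\|x_j-y_{j-1}\|\le E_j'$. Since eventually $\lambda_j\le2\lambda_{j-1}$, also $\lambda_j\|r_{j-1}\|\le2E_j'$. By Lemma 3.1(ii),

$$y_{j-1}=P_C(y_{j-1}-\lambda_jAy_{j-1}+\lambda_jr_{j-1}).$$

Comparing this with the definition of $y_j$, and using $L\le1/\underline\lambda$, gives (3.6).

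If $\rho_j\le\sigma_2$, then (3.1) with $\zeta=y_{j-1}$ and Lemma 3.1(ii) yield

$$(1-\sigma_2^2)\|s_j\|^2\le (E_j')^2-2\lambda_j\langle r_{j-1},y_j-y_{j-1}\rangle\le (E_j')^2+4E_j'(E_j'+\|s_j\|).$$

This proves the claim.

Now define

$$R_n=\max\{1,\ \|x_1-x^*\|,\ \mu\|Gx^*\|/\tau\}+\sum_{j\in\mathcal E,\ j<n}E_j .$$

**Claim 3.** *There is $\varepsilon'>0$ such that $E_n\le n^{-\varepsilon'}R_n$ for all large $n\in\mathcal E$.*

Put $\varepsilon_j=E_j^2$ for $j\in\mathcal E$ and $\varepsilon_j=0$ otherwise. By Lemma 3.1,

$$\|z_j-q\|^2\le\|x_j-q\|^2-(1-\sigma_1^2)\|s_j\|^2+\varepsilon_j\qquad\forall q\in\mathrm{VI}(C,A). \tag{3.7}$$

Lemma 2.2 gives $\|x_{j+1}-x^*\|\le\max\{\|z_j-x^*\|,\mu\|Gx^*\|/\tau\}$. By induction, $\|x_j-x^*\|\le R_j$. Consequently, for $j<n$, the points $x_j,y_j,z_j$ lie within distance $O(R_n)$ of $x^*$, and (C3) gives $\|x_{j+1}-z_j\|=O(R_n/j)$.

Fix a large $n\in\mathcal E$. By (3.5), $\mathcal I$ contains a run of $K'\gtrsim K/\ell$ consecutive regular indices. Let $m$ be its first index, and let $j_1<\dots<j_r=n$ be the exceptional indices after it, up to $n$.

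Apply Lemma 3.2 with $q=x^*$ and a regular $k\in[m+K'-1,n-1]$. By Claim 1, $a_i\ge\gamma'/(k-i+1)$, and so $W_{k-t}\le(t+1)^{-\gamma'}$. The right-hand side of (3.2) is therefore

$$O\big((K')^{-\gamma'}+K^{1-\gamma'}/n\big)R_n^2=O\big((K')^{-\gamma'}\big)R_n^2 .$$

On the left-hand side, a regular index contributes at least $W_i(1-\gamma-\sigma_1^2)\|s_i\|^2$, and an exceptional index at least $-E_i^2$. Hence

$$E_k\lesssim\Sigma_0+\sum_{j_i<k}E_{j_i},\qquad \Sigma_0:=C_0(K')^{-\gamma'/2}R_n, \tag{3.8}$$

with $C_0$ independent of $n$ and $k$. We take $C_0$ so large that also $\|x_j-z_{j-1}\|\le\Sigma_0$ for $j\in\mathcal I$.

Let $\Sigma_i=\Sigma_{i-1}+E_{j_i}$. The index $j_i-1$ either equals $j_{i-1}$ or is covered by (3.8). In both cases $E'_{j_i}\lesssim\Sigma_{i-1}$. Since $E_j\lesssim\rho_j\|s_j\|$ for $j\in\mathcal E$, Claim 2 gives

$$\Sigma_i\lesssim\rho_{j_i}\Sigma_{i-1}\cdot\begin{cases}\lambda_{j_i}/\underline\lambda&\text{if } j_i\text{ is severe},\\1&\text{otherwise}.\end{cases} \tag{3.9}$$

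Multiplying these inequalities and using (3.5), we obtain

$$\ln\frac{\Sigma_r}{R_n}\le\frac12\Big(\frac{c}{\ln(\sigma_2/\sigma)}-(1-\varepsilon)\gamma'+o(1)\Big)\ln n .$$

As $E_n\le\Sigma_r$, the claim follows from (3.4).

**Claim 4.** *The sequence converges as stated.*

There are at most $n^{o(1)}$ exceptional indices up to $n$, so $\sum_{n\in\mathcal E}n^{-\varepsilon'}<\infty$. Claim 3 gives $R_{n+1}\le(1+n^{-\varepsilon'})R_n$ for large $n\in\mathcal E$, while $R_{n+1}=R_n$ for $n\notin\mathcal E$. Thus $\{R_n\}$ and the iterates are bounded, and $\sum\varepsilon_n<\infty$.

Suppose that $s_n\to0$ along a subsequence. Along it we also have $e_n\to0$, $r_n\to0$ and $x_{n+1}-x_n\to0$. For $x\in C$, monotonicity and Lemma 3.1(ii) give $\langle Ax,x-y_n\rangle\ge\langle r_n,x-y_n\rangle$. By Lemma 2.3(i), every weak cluster point of this subsequence of $\{x_n\}$ solves (VI).

If $\theta_n\equiv0$, then (3.7) gives $s_n\to0$, and Lemma 2.4(i) proves (i).

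For (ii), Lemma 2.2 yields

$$\|x_{n+1}-x^*\|^2\le(1-\tau\theta_n)\|z_n-x^*\|^2+2\mu\theta_n\langle Gx^*,x^*-x_{n+1}\rangle. \tag{3.10}$$

Fix $\delta>0$. By the statement on cluster points and (BVI), there is $\delta'>0$ such that the last inner product is at most $\delta$ whenever $n$ is large and $\|s_n\|\le\delta'$. If $n$ is large and $\|s_n\|>\delta'$, the negative term in (3.7) absorbs the last term of (3.10), because $\theta_n\to0$. Thus eventually

$$\|x_{n+1}-x^*\|^2\le(1-\tau\theta_n)\|x_n-x^*\|^2+2\mu\delta\theta_n+\varepsilon_n .$$

Apply Lemma 2.4(ii) and let $\delta\to0$. □

### 3.2. Divergence above the threshold

We first give a way to turn a designed sequence into a true run of both algorithms. In this subsection $s_n$ and $e_n$ denote only the first components of $x_n-y_n$ and $y_n-z_n$. The constants in $\lesssim$ and $\asymp$ are independent of $n$, and $\{f_n\}$ is the standard basis of $\ell^2$.

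Let $V$ be a real Hilbert space. Let $B:V\to V$ be monotone and Lipschitz with $B0=0$, and let $K$ be a positive, injective, self-adjoint operator on $V$ with $\|K\|\le1$. Consider numbers $\alpha_n\in[1/2,1]$, $\lambda_n\ge1$, $p_n,g_n>0$ and vectors $u_n,v_n\in V$, $w_n\in\operatorname{ran}K^{1/2}$. Put

$$s_n=v_n-u_n,\qquad e_n=u_n-\frac{v_{n+1}}{\alpha_n},\qquad h_n=\frac{w_{n+1}}{\alpha_n\lambda_n}-Ks_n,\qquad Q_n=\frac{p_ng_n}{\lambda_n}.$$

**Lemma 3.4.** *Suppose that*

$$v_{n+1}=\alpha_n(v_n-\lambda_nBu_n),\qquad Kw_n=Bv_n-s_n/\lambda_n, \tag{3.11}$$

*and that the following hold for all $n$:*

(a) *$\lambda_{n+1}\lesssim\lambda_n$ and $g_n+g_{n+1}\lesssim p_n\lesssim\lambda_ng_n$;*

(b) *$\|K^{-1/2}h_n\|^2+\|K^{1/2}w_n\|^2\lesssim Q_n$;*

(c) *$\langle h_n,w_n\rangle\ge-p_n^2/(2\lambda_n)$;*

(d) *$\|w_{n+1}\|^2+|\langle w_n-\lambda_nKu_n,w_{n+1}\rangle|\lesssim g_{n+1}^2$.*

*Let $\mathcal H=(V\oplus\ell^2)\oplus(V\oplus\ell^2)$, let $C$ be the first summand, and put*

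$$x_n=(v_n,0;\,w_n,g_nf_n),\qquad y_n=(u_n,p_nf_n;\,0,0),\qquad z_n=x_{n+1}/\alpha_n .$$

*Then there is a monotone Lipschitz $A:\mathcal H\to\mathcal H$ with $A0=0$ such that both algorithms compute these $y_n,z_n$ from $x_n,\lambda_n$, and*

$$\lambda_n(Ay_n-Ax_n)=y_n-z_n. \tag{3.12}$$

*Proof.* Define $\beta_n$ by

$$\beta_np_ng_{n+1}=\frac{g_{n+1}^2+\|w_{n+1}\|^2}{\alpha_n}-\langle w_n-\lambda_nKu_n,w_{n+1}\rangle. \tag{3.13}$$

By (d) and (a), $|\beta_n|p_n\lesssim g_{n+1}$ and $|\beta_n|\lesssim1$. For a constant $\kappa$ to be chosen, the formula $Df_n=(\kappa f_n-\beta_nf_{n+1})/\lambda_n$ therefore defines a bounded operator on $\ell^2$. The mapping

$$A_0(v,a;\,w,c)=(Bv-Kw,\,-D^*c;\ Kv,\,Da)$$

is monotone and Lipschitz, since it is $B$ plus a bounded skew operator. Put

$$F_n=\Big(0,\ g_nD^*f_n-\frac{p_n}{\lambda_n}f_n;\ h_n,\ p_nDf_n+\frac{g_{n+1}}{\alpha_n\lambda_n}f_{n+1}\Big).$$

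By (3.11), $A_0x_n+F_n=A_0y_n-(y_n-z_n)/\lambda_n$. We show that the assignment $x_n\mapsto F_n$, $y_n\mapsto0$, $0\mapsto0$ is cocoercive. Direct computation gives

$$\langle F_n,x_m\rangle=\langle h_n,w_m\rangle+\kappa Q_n\mathbf 1_{m=n}+\frac{g_{n+1}}{\lambda_n}\Big(\frac{g_{n+1}}{\alpha_n}-\beta_np_n\Big)\mathbf 1_{m=n+1},$$

$$\langle F_n,y_m\rangle=\Big(\kappa Q_n-\frac{p_n^2}{\lambda_n}\Big)\mathbf 1_{m=n}-\frac{\beta_mp_mg_n}{\lambda_m}\mathbf 1_{m=n-1}.$$

By (b), $|\langle h_n,w_m\rangle|\lesssim\sqrt{Q_nQ_m}$. By (a), the last terms of the two formulas have absolute values $\lesssim Q_m$ and $\lesssim Q_n$, respectively. None of these constants depends on $\kappa$. Hence, for large $\kappa$ and all $m\ne n$,

$$\langle F_n-F_m,x_n-x_m\rangle\ge Q_n+Q_m,\qquad \langle F_n,x_n-y_m\rangle\ge Q_n,\qquad\langle F_n,x_n\rangle\ge Q_n .$$

For the remaining pair, (c) and (a) give

$$\langle F_n,x_n-y_n\rangle=\langle h_n,w_n\rangle+p_n^2/\lambda_n\gtrsim Q_n .$$

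With $\kappa$ now fixed, (a) and (b) also give $\|F_n\|^2\lesssim p_n^2/\lambda_n^2+\|h_n\|^2\lesssim Q_n$. This proves cocoercivity.

Let $F$ be an extension from Lemma 2.5, and put $A=A_0+F$. Then $A$ is monotone and Lipschitz, $A0=0$, and (3.12) holds. The first two components of $\lambda_nAx_n$ are $(s_n,-p_nf_n)$, so $P_C(x_n-\lambda_nAx_n)=y_n$. This settles Algorithm 2.

For Algorithm 1, note that $x_n-\lambda_nAy_n=z_n+b_n$, where

$$b_n=\Big(0,0;\ w_n-\lambda_nKu_n-\frac{w_{n+1}}{\alpha_n},\ (g_n-\kappa p_n)f_n+\Big(\beta_np_n-\frac{g_{n+1}}{\alpha_n}\Big)f_{n+1}\Big).$$

Equation (3.13) says that $\langle b_n,z_n-y_n\rangle=0$. Therefore $P_{T_n}(z_n+b_n)=z_n$. □

**Theorem 3.5.** *Let $\lambda_1,\mu>0$ and $\sigma\in(0,1)$, and assume (C3). Let $\{\xi_n\}$ and $\{\chi_n\}$ be nonnegative and bounded, with $\Gamma>\Gamma_\sigma$. Then there are a separable Hilbert space $\mathcal H$, a closed subspace $C$, a mapping $A$ satisfying (C1), a mapping $G=\eta I$ satisfying (C2), and a point $x_1$ for which Algorithms 1 and 2 generate the same unbounded sequence.*

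*Proof.* Rescaling $A$, $\lambda_n$ and $\xi_n$ does not change $\Gamma$, so we may assume $\lambda_1=1$. Choose $b\in(0,\sigma^2)$, $\varsigma\in(0,\sigma)$, $c\in(0,\Gamma)$ and $\eta\in(0,1/(2\mu)]$ such that

$$\frac{c}{\ln(1/\varsigma)}>1-b+4\mu\eta\bar\theta. \tag{3.14}$$

Put

$$\alpha_n=1-\mu\eta\theta_n,\qquad \pi_n=\prod_{i<n}\alpha_i,\qquad \vartheta=1+\sup\chi_n+\sup\xi_n .$$

Then $1\ge\pi_n\gtrsim n^{-2\mu\eta\bar\theta}$. We shall fix a small $\varepsilon\in(0,1-b)$, then a large integer $J$ and a large constant $c_0\ge1$. Constants in $O(\cdot)$ depend only on $b,\sigma,\vartheta$. Those in $\lesssim$ may depend on all the fixed parameters, but not on $n$ or on the stage of the construction.

**Claim 1.** *There is a trajectory of a skew operator whose residual, $t$ steps before a given time, has order $t^{-b/2}$, and which satisfies (3.16) below.*

For $N\ge J$, let $\Omega=[(JN)^{-1/2},\varepsilon]$ carry the measure $\omega^{2b-3}d\omega$. Regard $L^2(\Omega;\mathbb C)$ as a real Hilbert space. For integers $t\in[J,3N+J]$, put

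$$\mathbf v_t=\frac{1-b+t\omega^2}{(1-i\omega)^t},\qquad \mathbf u_t=\frac{1-b+(t-1)\omega^2-i\omega}{(1-i\omega)^t}.$$

For $t>J$ one checks that $\mathbf v_{t-1}=\mathbf v_t-i\omega\mathbf u_t$ and

$$\mathbf s_t:=\mathbf v_t-\mathbf u_t=\frac{i\omega(1-i\omega)}{(1-i\omega)^t},\qquad \mathbf e_t:=\mathbf u_t-\mathbf v_{t-1}=\frac{i\omega\,((t-1)\omega^2-b)}{(1-i\omega)^t}. \tag{3.15}$$

Substitute $x=t\omega^2$. The range of $x$ contains $[4/J,\varepsilon^2J]$, and on the whole range

$$|1-i\omega|^{-2t}=(1+x/t)^{-t}\le e^{-2x/3}.$$

Let $J\to\infty$. By dominated convergence, uniformly in $N$ and $t$, the four quantities

$$2t^b\|\mathbf s_t\|^2,\qquad 2t^b\|\mathbf e_t\|^2,\qquad 2t^b\langle\mathbf s_t,\mathbf e_t\rangle,\qquad 2t^b\langle\mathbf v_t,\mathbf s_t\rangle$$

tend to the integrals of $1$, $(x-b)^2$, $x-b$ and $1-b+x$ against $x^{b-1}e^{-x}dx$ on $(0,\infty)$. The gamma distribution with shape $b$ has mean $b$ and variance $b$, so these integrals are in the ratio $1:b:0:1$. We fix $J$ so large that $\|\mathbf s_t\|^2\asymp t^{-b}$ and

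$$\|\mathbf e_t\|^2\le(b+\varepsilon)\|\mathbf s_t\|^2,\qquad|\langle\mathbf s_t,\mathbf e_t\rangle|\le\varepsilon\|\mathbf s_t\|^2,\qquad|\langle\mathbf v_t,\mathbf s_t\rangle|\le2\|\mathbf s_t\|^2. \tag{3.16}$$

**Claim 2.** *These trajectories can be joined into data that satisfy (3.11), with $\{g_n\}$ unbounded.*

We proceed in stages. Each stage has its own space $L^2(\Omega;\mathbb C)$. The space $V$ is their orthogonal sum, and $B$ and $K$ act separately on the summands.

A stage starts at an index $n_0$ with $\lambda_{n_0}=1$, $v_{n_0}=0$ and $g_{n_0}=1$. The first stage has $n_0=1$. Since $c<\Gamma$, we can choose an arbitrarily large $N>n_0+1$ with $\Lambda_N/\Lambda_{n_0}\ge\exp\sqrt{c\ln N}$. Put

$$m=\Big\lfloor\frac{\sqrt{c\ln N}}{\ln(1/\varsigma)}\Big\rfloor,\qquad\bar\lambda=\varsigma^{-m},\qquad R=\bar\lambda^{-2}.$$

The stage consists of the following steps:

- the *opening* step $n=n_0$;
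- the *waiting* steps $n_0<n<N$;
- the *pumping* steps $N\le n<4N$;
- the *falling* steps $4N\le n<4N+m$;
- the *closing* step $n=4N+m$.

For $n_0\le n<4N$, let $\lambda_{n+1}=\min\{(1+\chi_n)\lambda_n+\xi_n,\bar\lambda\}$. By induction, $\lambda_n\ge\min\{\Lambda_n/\Lambda_{n_0},\bar\lambda\}$, so $\lambda_n=\bar\lambda$ for $N\le n\le4N$. At falling steps let $\lambda_{n+1}=\varsigma\lambda_n$. At the closing step $\lambda_n=1$, and we put $\lambda_{n+1}=1$. Thus always

$$1\le\lambda_{n+1}\le(1+\chi_n)\lambda_n+\xi_n\le\vartheta\lambda_n. \tag{3.17}$$

On the space of this stage define

$$Mv=\frac{i\omega}{\bar\lambda}v,\qquad Bv=Mv+v-P_{\mathbb B}v,\qquad K=\frac1{\varepsilon\bar\lambda}I,$$

where $\mathbb B$ is the closed ball of radius $R$ about $0$. The operator $M$ is skew, with $\bar\lambda\|M\|\le\varepsilon$. The mapping $B$ is monotone and $2$-Lipschitz, and it equals $M$ on $\mathbb B$. For large $N$ we have $\|K\|\le1$.

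For $N\le n\le4N$, put $\hat v_n=\mathbf v_{4N+J-n}$. At pumping steps put $\hat u_n=\mathbf u_{4N+J-n}$. At waiting and falling steps use the ordinary extragradient relations

$$\hat u_n=(1-i\omega_n)\hat v_n,\qquad\hat v_{n+1}=(1-i\omega_n-\omega_n^2)\hat v_n,\qquad\omega_n=\lambda_n\omega/\bar\lambda .$$

These are solved backward from $\hat v_N$ and forward from $\hat v_{4N}$, respectively. We have

$$e^{-\omega^2}\le|1-i\omega_n-\omega_n^2|^2=1-\omega_n^2+\omega_n^4\le1. \tag{3.18}$$

With $x=(3N+J)\omega^2$, it follows that $|\hat v_n|^2\le(1+x)^2e^{-x/3}$ at waiting steps. Hence all the functions $\hat v_n,\hat u_n$ are bounded by an absolute constant. Their norms are therefore at most $c_1N^{(1-b)/2}$, with $c_1$ independent of the stage. Define

$$(v_n,u_n)=\frac{R\,\pi_n}{c_1N^{(1-b)/2}}\,(\hat v_n,\hat u_n).$$

These vectors lie in $\mathbb B$. The first equation of (3.11) now holds at all waiting, pumping and falling steps.

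Since $\langle Bv,v\rangle\ge(\|v\|-R)\|v\|$, Lemma 2.3(ii) applies. At the opening step, choose $u_n$ with $Bu_n=-v_{n+1}/\alpha_n$. At the closing step, choose $u_n$ with $Bu_n=v_n$, so that $v_{n+1}=0$. In both cases $\|u_n\|\le3R$.

To satisfy the second equation of (3.11), put

$$d_n=\lambda_nMv_n-s_n,\qquad w_n=\varepsilon\bar\lambda d_n/\lambda_n .$$

At waiting and falling steps, $w_n=0$ and $\|e_n\|\le\varepsilon\|s_n\|$. At pumping steps, $w_n=\varepsilon d_n$ and $d_n=e_n+\bar\lambda Ms_n$. There, (3.16) and the skewness of $M$ give

$$\|d_n\|\le2\|s_n\|,\qquad|\langle s_n,d_n\rangle|\le\varepsilon\|s_n\|^2,\qquad|\langle v_n,d_n\rangle|\le2\|s_n\|^2. \tag{3.19}$$

At opening and closing steps, $s_n$, $e_n$ and $d_n$ have norm at most $5R$. For large $N$ we thus have at these two steps

$$\|u_n\|,\ \|s_n\|,\ \|e_n\|,\ \|K^{-1/2}w_n\|\le\varepsilon. \tag{3.20}$$

Finally, put $g_n=\varepsilon\|s_n\|>0$ at waiting and pumping steps, $g_{4N}=g_{4N-1}$, and $g_{n+1}=c_0\lambda_ng_n$ at falling steps. As $N\to\infty$, we have $R=N^{-o(1)}$ and $\|\mathbf s_{J+1}\|\asymp1$. Hence

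$$g_{4N}\ge N^{-(1-b)/2-2\mu\eta\bar\theta-o(1)},\qquad\frac{g_{4N+m}}{g_{4N}}\ge\varsigma^{-m^2/2}=N^{c/(2\ln(1/\varsigma))-o(1)}.$$

By (3.14), in the $j$th stage we may take $N$ so large that $g_{4N+m}\ge j/\varepsilon$.

**Claim 3.** *There are $p_n>0$ for which (a)–(d) hold and*

$$\|y_n-z_n\|=\rho_n\|x_n-y_n\|,\qquad\rho_n:=\sigma\lambda_n/\lambda_{n+1}. \tag{3.21}$$

We have $\rho_n=\sigma/\varsigma>1$ at falling steps, and $\sigma/\vartheta\le\rho_n\le\sigma$ otherwise. Put

$$X_n=\|s_n\|^2+\|w_n\|^2+g_n^2,\qquad Y_n=\|e_n\|^2+\frac{\|w_{n+1}\|^2+g_{n+1}^2}{\alpha_n^2}.$$

Then (3.21) is equivalent to

$$p_n^2=\frac{\rho_n^2X_n-Y_n}{1-\rho_n^2}.$$

We check that this number is positive and that (a)–(d) hold. The first part of (a) is (3.17).

*Case 1: waiting and pumping steps.* Write $q=\|s_n\|$. For $n<4N-1$, both $\|s_{n+1}\|=O(q)$ and $q=O(\|s_{n+1}\|)$. Within each of the two phases this follows from (3.15), (3.17) and (3.18). At their junction we use in addition

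$$\tfrac{1-b}{2}\|s_N\|\le\|\bar\lambda Mv_N\|=\|s_N+d_N\|\le3\|s_N\|,$$

where the first inequality holds pointwise in $\omega$.

Thus $g_n$, $g_{n+1}$, $\|w_n\|$ and $\|w_{n+1}\|$ are all $O(\varepsilon q)$, and this is also true for $n=4N-1$. Hence $X_n=(1+O(\varepsilon))q^2$. At waiting steps $Y_n=O(\varepsilon)q^2$. At pumping steps $Y_n\le(b+O(\varepsilon))q^2$ and $\rho_n^2=\sigma^2>b$. For small $\varepsilon$, the ratio $p_n/q$ therefore lies between two positive constants independent of $\varepsilon$. This gives (a) and $Q_n\asymp q^2/\lambda_n$.

If $w_{n+1}\ne0$, then $n+1$ is a pumping step, so $\lambda_n\ge\bar\lambda/\vartheta$. Together with $\lambda_n\le\bar\lambda$, this gives (b). By (3.19),

$$\lambda_n\langle h_n,w_n\rangle=\langle w_{n+1},w_n\rangle/\alpha_n-\langle s_n,d_n\rangle=O(\varepsilon)q^2,$$

which gives (c) for small $\varepsilon$. Condition (d) is trivial if $w_{n+1}=0$. Otherwise $g_{n+1}\asymp q$, and (d) follows from (3.19) and

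$$\lambda_n\langle Ku_n,w_{n+1}\rangle=\frac{\lambda_n}{\bar\lambda}\Big\langle e_n+\frac{v_{n+1}}{\alpha_n},\,d_{n+1}\Big\rangle=O(q^2).$$

*Case 2: opening and closing steps.* Here $\lambda_n=1$, $g_n\ge1$ and $g_{n+1}\le\varepsilon g_n$. At an opening step $w_{n+1}=0$. At a closing step $g_{n+1}=1$, and $w_{n+1}$ satisfies (3.20) for the next stage. Hence $X_n=(1+O(\varepsilon))g_n^2$ and $Y_n=O(\varepsilon)g_n^2$. For small $\varepsilon$, the ratio $p_n/g_n$ lies between positive constants independent of $\varepsilon$. Conditions (a)–(d) now follow from (3.20).

*Case 3: falling steps.* For $k=4N-1$ we have $\bar\lambda Mv_{k+1}/\alpha_k=s_k+e_k-\bar\lambda Me_k$. Together with (3.18), this gives

$$\|s_n\|\le\bar\lambda\|Mv_{4N}\|\le3\|s_{4N-1}\|\le3g_n/\varepsilon .$$

So $X_n\le(1+9\varepsilon^{-2})g_n^2$. Fix $c_0^2\ge2(\sigma/\varsigma)^2(1+9\varepsilon^{-2})$. Then $\rho_n^2X_n\le g_{n+1}^2/2$.

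The vector $w_{n+1}$ vanishes except at the last falling step, where (3.20) applies to it and $g_{n+1}\ge1$. Thus $g_{n+1}^2\le Y_n\lesssim g_{n+1}^2$, and

$$p_n\asymp g_{n+1}\asymp\lambda_ng_n,\qquad Q_n\asymp g_n^2 .$$

This proves (a) and (d). Condition (c) holds because $w_n=0$. Condition (b) follows from the bound on $s_n$ and (3.20), since $g_n\asymp g_{n+1}\ge1$ at the last falling step. This proves Claim 3.

Let $A$ be given by Lemma 3.4. Since $A0=0$, (C1) holds. Also $x_{n+1}=\alpha_nz_n=(I-\mu\theta_nG)z_n$. By (3.12) and (3.21), the first entry of the minimum in (SA) equals the prescribed $\lambda_{n+1}$. By (3.17), the second entry is no smaller. Hence both algorithms generate $\{x_n\}$, which is unbounded because $\|x_n\|\ge g_n$. □

### 3.3. A second test

The large factor in (3.9) arises because (SA) never compares $Ax_{n+1}$ with $Ay_n$. Both values are computed in any case, and neither depends on $\lambda_{n+1}$. We may therefore use, without any further evaluation, the rule

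$$\lambda_{n+1}=\min\Big\{\frac{\sigma\|x_n-y_n\|}{\|Ax_n-Ay_n\|},\ \frac{\sigma\|x_{n+1}-y_n\|}{\|Ax_{n+1}-Ay_n\|},\ (1+\chi_n)\lambda_n+\xi_n\Big\}. \tag{3.22}$$

Quotients between consecutive evaluation points are a familiar device; see [7]. Here the extra quotient changes the admissible order of growth.

**Theorem 3.6.** *For every $\sigma\in(0,1)$ there is $\kappa>0$ with the following property. If (C1)–(C4) hold and $\Lambda_n=O(n^\kappa)$, then conclusions (i) and (ii) of Theorem 3.3 hold for Algorithms 1 and 2 with rule (3.22).*

*Proof.* Lemmas 3.1 and 3.2 remain valid. Follow the proof of Theorem 3.3, with $\sigma_1,\sigma_2,\gamma,\gamma'$ fixed in terms of $\sigma$ alone. Take $\kappa<1/2$, $\varepsilon=1/2$ and $\ell=2\kappa\ln n$.

Then $\sum_{j\in\mathcal I}\delta_j=O(n^{\kappa-1/2})\to0$, so Claim 1 holds. The first inequality of (3.6) now gives $\|s_j\|\le5E_j'$ for all large $j$. The factor $\lambda_{j_i}/\underline\lambda$ therefore disappears from (3.9), and $\ln(\Sigma_r/\Sigma_0)\le c_\sigma\ell$, with $c_\sigma$ depending only on $\sigma$. Consequently,

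$$E_n\le n^{-\gamma'/4+2c_\sigma\kappa+o(1)}R_n\qquad(n\in\mathcal E).$$

There are $O(n^\kappa)$ exceptional indices up to $n$. If $(1+2c_\sigma)\kappa<\gamma'/4$, the coefficients of $R_n$ are summable over $\mathcal E$, and the argument of Claim 4 applies. □

## 4. Examples in which summability is necessary

Throughout this section we assume only that $\sum(\xi_n+\chi_n)=\infty$. The step size then exceeds any given bound if $Ax_n=Ay_n$ for sufficiently many consecutive steps.

### 4.1. A fixed point constraint

The three algorithms of [13] finish each iteration with

$$q_n=(I-\mu\theta_nG)z_n,\qquad x_{n+1}=(1-\gamma_n)q_n+\gamma_nUq_n .$$

The first two compute $z_n$ as in Section 3. The third takes $\phi\in(0,2)$ and uses

$$z_n=x_n-\phi\frac{\langle x_n-y_n,d_n\rangle}{\|d_n\|^2}d_n,\qquad d_n=x_n-y_n-\lambda_n(Ax_n-Ay_n),$$

with $z_n=x_n$ if $d_n=0$.

**Proposition 4.1.** *Fix any of these three algorithms, with rule (SA) and nonsummable increments. Let $\mu>0$, $\theta_n\in(0,1)$ with $\theta_n\to0$, and $\gamma_n\in(a,1/2)$ with $a>0$. Then the iterates are unbounded on some problem in $\mathbb R^2$ for which $A$ is linear and monotone, (C2) holds, $U$ is quasi-nonexpansive, $I-U$ is demiclosed at zero, and the unique fixed point of $U$ solves* (VI).

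*Proof.* Take $C=\mathbb R^2$, $A(\alpha,\beta)=(0,\beta)$, $Gx=(x-(1,0))/\mu$ and $x_1=(1/2,0)$. If $x_n=(\alpha_n,\beta_n)$, then

$$q_n=(\alpha_n',\beta_n')=\big((1-\theta_n)\alpha_n+\theta_n,\ (1-\theta_n)\psi(\lambda_n)\beta_n\big).$$

For the first two algorithms, $\psi(\lambda)=1-\lambda+\lambda^2$. For the third, $\psi(\lambda)=1-\phi\lambda$ if $\lambda\ne1$, and $\psi(1)=1$. In each case $|\psi(\lambda)|\to\infty$ as $\lambda\to\infty$, and $\max|\psi|<1$ on $[\underline\lambda,\sigma]$, where $\underline\lambda=\min\{\lambda_1,\sigma\}$. If $\beta_n\ne0$, then $\lambda_{n+1}\in[\underline\lambda,\sigma]$. If $\beta_n=0$, then $Ax_n=Ay_n$.

We define $Uq_n=(t_n,t_n')$ along the trajectory, with $0<t_n<\alpha_n'$. This keeps $0<\alpha_n<\alpha_n'<1$. Each $t_n$ will range over a nondegenerate interval, so we can make $q_{n+1}$ different from all earlier $q_i$. Round $j=1,2,\dots$ has four parts.

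1. Take $t_n<\alpha_n'/2$ and $t_n'=0$ repeatedly. Then $\alpha_{n+1}\le(1-a/2)\alpha_n+\theta_n$ and $|\beta_{n+1}|/\alpha_{n+1}\le|\psi(\lambda_n)|\,|\beta_n|/\alpha_n$. If this were continued, both $\alpha_n$ and $\beta_n/\alpha_n$ would tend to zero. Stop at a late index with $|\beta_n'|\le a\alpha_n'/2$.
2. Take $t_n<\alpha_n'/2$ and $t_n'=-(1-\gamma_n)\beta_n'/\gamma_n$. Then $\beta_{n+1}=0$. Put $R=\alpha_{n+1}$.
3. Take $t_n'=0$, and choose $t_n$ so that $R\le\alpha_{n+1}\le\max\{2R,(1-a/2)\alpha_n'\}$. This is possible since $\alpha_n'>R$. Repeat until $aR|\psi(\lambda)|\ge8j$ for all $\lambda\ge\lambda_n$.
4. Take $t_n<\alpha_n'/2$ and $t_n'=\alpha_n'/2$. Then $\beta_{n+1}\ge aR/2$ and $\lambda_{n+1}\ge\lambda_n$.

During part 3, $\alpha_n\le\max\{2R,\,2\sup\theta_i/a\}$, where the supremum is over indices after part 1. By prolonging part 1, we ensure that these $\theta_i$ are at most $1/2$ and that all $q_n$ of parts 2–4 have norm at most $1/j$. The step following part 4 then gives $|\beta_{n+2}|\ge j$. So the iterates are unbounded.

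Put $U=0$ at all other points. Then $\|Ux\|\le\|x\|$ everywhere, and $0$ is the only fixed point. For each $\delta>0$, all but finitely many $x$ with $\|x\|\ge\delta$ satisfy $\|x-Ux\|\ge\|x\|/2$. Hence $I-U$ is demiclosed at zero. □

### 4.2. A pseudo-monotone mapping

**Proposition 4.2.** *Let $\theta_n\equiv0$, and let the increments in (SA) be nonsummable. There is a pseudo-monotone Lipschitz mapping $A:\mathbb R\to\mathbb R$ with $\mathrm{VI}(\mathbb R,A)=\{0\}$ for which Algorithms 1 and 2, started at $x_1=1$, generate an unbounded sequence.*

*Proof.* Both algorithms read $x_{n+1}=x_n-\lambda_nAy_n$. Put $Ax=x$ for $x\le0$. We assign positive values at the positive points of the trajectory in rounds. Suppose that a round starts at the point $R$.

First give $A$ a constant value $\delta>0$ along the trajectory until the step size reaches some $\lambda\ge4$. Choose $\delta$ so small that both $\lambda\delta$ and the distance travelled are below $\sigma R/32$.

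Next put $Ay_n=Ax_{n+1}=(1+\sigma)Ax_n$ repeatedly. With $s_n=x_n-y_n$, this gives

$$\lambda_{n+1}=\lambda,\qquad x_{n+1}=y_n-\sigma s_n,\qquad s_{n+1}=(1+\sigma)s_n .$$

At the first $n$ with $s_n\ge\sigma R/32$, put $Ax_{n+1}=2R/\lambda$ instead. This phase covers a distance of at most $4s_n/\sigma\le R/4$, so $x_{n+1}\in[R/2,R]$. Then $y_{n+1}\le-R$ and $x_{n+2}\ge4R$. The next round starts there.

The positive points of a round lie in $[R/2,R]$, and their values lie in $(0,R]$. Linear interpolation therefore gives a function with Lipschitz constant at most $32/\sigma^2$. It satisfies $xAx>0$ for $x\ne0$, so it is pseudo-monotone and vanishes only at $0$. □

## 5. Conclusions

We have determined how fast the self-adaptive step size (SA) may grow in the subgradient extragradient and Tseng methods.

1. For monotone Lipschitz problems, nonincreasing increments and $\theta_n=O(1/n)$, the critical growth is $\Lambda_n=\exp\sqrt{(1-\sigma^2)\ln(1/\sigma)\ln n}$. The constant cannot be improved.
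2. Under the same conditions, rule (3.22) permits $\Lambda_n=O(n^\kappa)$ for some $\kappa=\kappa(\sigma)>0$, with no extra evaluation or projection.
3. In the full setting of [13], the condition $\sum\xi_n<\infty$, shown there to be sufficient, is necessary for each of the three algorithms. It is also necessary for the two plain methods on pseudo-monotone problems.

Several cases are not settled here: the boundary case $\Gamma=\Gamma_\sigma$, the threshold in a fixed finite dimension, the threshold for the projection and contraction method, and the best exponent in Theorem 3.6.

## References

[1] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[2] Y. Cai, A. Oikonomou and W. Zheng, *Tight last-iterate convergence of the extragradient and the optimistic gradient descent-ascent algorithm for constrained monotone variational inequalities*, arXiv:2204.09228 (2022).

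[3] Y. Censor, A. Gibali and S. Reich, *The subgradient extragradient method for solving variational inequalities in Hilbert space*, J. Optim. Theory Appl. **148** (2011), 318–335.

[4] Z. Chu, H. Liu and Y. Huang, *Parameter-free adaptive extragradient methods for generalized-smooth variational inequalities*, arXiv:2610.14839 (2026).

[5] B. S. He, *A class of projection and contraction methods for monotone variational inequalities*, Appl. Math. Optim. **35** (1997), 69–76.

[6] H. Liu and J. Yang, *Weak convergence of iterative methods for solving quasimonotone variational inequalities*, Comput. Optim. Appl. **77** (2020), 491–508.

[7] Y. Malitsky, *Golden ratio algorithms for variational inequalities*, Math. Program. **184** (2020), 383–410.

[8] R. D. C. Monteiro and B. F. Svaiter, *On the complexity of the hybrid proximal extragradient method for the iterates and the ergodic mean*, SIAM J. Optim. **20** (2010), 2755–2787.

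[9] E. K. Ryu, A. B. Taylor, C. Bergeling and P. Giselsson, *Operator splitting performance estimation: tight contraction factors and optimal parameter selection*, SIAM J. Optim. **30** (2020), 2251–2271.

[10] Y. Shehu, *A parameter-free adaptive reflected gradient method for monotone variational inequalities*, arXiv:2609.18355 (2026).

[11] L. Shen and F. Kılınç-Karzan, *Parameter-free non-ergodic extragradient algorithms for solving monotone variational inequalities*, arXiv:2604.07662 (2026).

[12] M. V. Solodov and B. F. Svaiter, *A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator*, Set-Valued Anal. **7** (1999), 323–345.

[13] B. Tan, A. Gibali and X. Qin, *Three approximation methods for solving constraint variational inequalities and related problems*, Pure Appl. Funct. Anal. **8** (2023), 965–986.

[14] Q. Tran-Dinh, *Sublinear convergence rates of extragradient-type methods: a survey on classical and recent developments*, arXiv:2303.17192 (2023).

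[15] P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim. **38** (2000), 431–446.

[16] F. A. Valentine, *A Lipschitz condition preserving extension for a vector function*, Amer. J. Math. **67** (1945), 83–93.

[17] J. C. Willems and R. W. Brockett, *Some new rearrangement inequalities having application in stability analysis*, IEEE Trans. Automat. Control **13** (1968), 539–549.

[18] H. K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc. **66** (2002), 240–256.

[19] I. Yamada, *The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings*, in: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, Elsevier, 2001, 473–504.

[20] J. Yang and H. Liu, *Strong convergence result for solving monotone variational inequalities in Hilbert space*, Numer. Algorithms **80** (2019), 741–752.

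[21] M. Zamani and F. Glineur, *Exact convergence rate of the last iterate in subgradient methods*, arXiv:2307.11134 (2023).
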